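# Minimal Spectral Cost of Unbiased Resampling in High-Dimensional Particle Filters: A Genealogical Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling raises the expected second spectral moment of a particle ensemble by the mean squared Frobenius norm of the perturbation it causes. We ask how small this cost can be made, inside a running filter, by an unbiased scheme that may inspect the particles. The setting has $N$ particles in dimension $d$, nonlinear Lipschitz dynamics driven by Gaussian noise, and arbitrary likelihoods. The minimum is attained asymptotically by a scheme that never reads a position: systematic resampling, with the particles left in the order of their parents. For a bounded horizon, nondegenerate noise and an uncollapsed ancestry, this optimality holds for all weight vectors simultaneously if and only if $N=o(d^2)$. For bounded families and $d^{5/4}\le N\le d^2$, the largest fraction of the cost that any scheme can save has exact order $\sqrt N/d$. We express the minimal cost as a sum over the genealogical tree and give a time-uniform version for contractive dynamics. Shuffling the particles, or sorting them along a Hilbert curve, can multiply the cost by an arbitrarily large factor. For the Wasserstein cost, the same scheme is asymptotically optimal whenever $\log N=o(d)$.

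## I. Introduction

Song and Lam [1] define the spectral cost of a resampling step as the expected increase in the trace of the squared second-moment matrix. They evaluate its limit for multinomial and residual resampling, applied once to independent particles with exogenous weights. Their definition of a scheme is much broader than these two examples, since it lets the counts depend on the particle positions. This paper asks which scheme in that class is the cheapest at a given step of a running filter. The question is a linear program over exponentially many count vectors. In high dimension it has a simple asymptotic solution, which runs in $O(N)$ time.

### A. Finite-sample results

The resampling perturbation is a sum of one matrix per ancestor, each multiplied by the count error of that ancestor's family (Lemma 1). If offspring are stored in the order of their parents, every family is an interval of indices. Systematic resampling then minimizes the count variance of all families, in all generations, at once (Lemma 2).

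### B. High-dimensional limit

The main estimate states that the ancestral matrices are nearly orthogonal, even though the tree was selected by looking at the particles (Theorem 3). The costs of the best unbiased scheme and of systematic resampling therefore satisfy, uniformly in the weights,

$$
\mathcal C_\star\sim\mathcal C_{\rm sys}\sim\frac1{N^2}\sum_{v}\gamma_v\operatorname{frac}(\lambda_v)\big(1-\operatorname{frac}(\lambda_v)\big). \tag{1}
$$

Here $v$ runs over the tree, $\lambda_v$ is the expected count of its family, and $\gamma_v$ is the energy of its matrix (Theorem 4). The range of validity is sharp. In every regular filter, as defined in Section II, uniform optimality holds precisely when $N=o(d^2)$ (Theorem 7).

### C. Consequences

In the Gaussian one-step model of [1], the minimal cost has a closed form (Corollary 6). For contractive dynamics and suitably bounded weights, optimality holds uniformly in time (Corollary 5). Sorting by any fixed function of the position separates relatives and can raise the cost by an arbitrarily large factor (Proposition 9). For the Wasserstein cost, optimality extends to subexponential $N$ (Theorem 10).

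### D. Relation to prior work

The cost is taken from [1]. The sequel [2] studies how to invert the distortion caused by the same two schemes. Systematic resampling [3], [4] can have larger variance than multinomial resampling for a given test function [5], and it can fail to converge under an unfavorable ordering [6].

The closest optimality results concern schemes that draw the offspring conditionally independently. Within that class, sorted stratified resampling is optimal for one known test function, by Webber [7], and in dimension one, by Li, Wang, Deng and Liu [8]. In fixed dimension, Hilbert sorting [6] has the best rate among ordered stratified schemes [8]. Li, Meng and Liu [9] minimize a Wasserstein error after relaxing unbiasedness, and balanced sampling [10] exploits the positions when the constraints are few. The comparison here is with all unbiased schemes, on the realized ensemble, and with leading constant one.

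Several ingredients are borrowed. Minimal-variance rounding at every node of a tree is the idea of Crisan and Lyons [11], and martingale decompositions of particle errors are standard [12]. For independent particles, near-orthogonality of the centered matrices $x_ix_i^\top$ is known in related forms [13], [14]. The decoupling step follows [15], and the absence of a logarithm in the threshold rests on an inequality of Bandeira, Boedihardjo and van Handel [16]. To our knowledge, the estimate on an adaptively selected genealogy, the optimality theorems and their converses are new.

### E. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The matrix with columns or blocks $y_j$ placed side by side is $[y_j]_j$. Set $\psi(x):=\operatorname{frac}(x)(1-\operatorname{frac}(x))$. Positive constants $c,C$ depend only on the fixed parameters in the hypotheses, and never on $d$, $N$ or $t$. Limits are taken as $d\to\infty$, with $N\ge2$.

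## II. Filtering Model, Assumptions, and Conventions

### A. Particles and genealogy

The filter has generations $\mathcal V_0,\dots,\mathcal V_t$, each a copy of $\{1,\dots,N\}$, with disjoint union $\mathcal V$. A node $v\in\mathcal V_s$ has a parent $v^-\in\mathcal V_{s-1}$ and a noise vector $\xi_v\in\mathbb R^d$. The nodes of $\mathcal V_0$ share a formal parent $o$.

Let $\mathcal F_{s-1}$ contain everything that precedes the noise of generation $s$, including the parents of that generation. The vectors $\xi_v$, $v\in\mathcal V_s$, are independent standard Gaussians, independent of $\mathcal F_{s-1}$. Parents may be selected by any rule based on the past. In particular, the weights used at earlier steps may come from any likelihood.

Each generation is stored in the order of its parents, so that $v\mapsto v^-$ is nondecreasing. The usual implementation of systematic resampling does this automatically, and any other run can be relabeled in this way.

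The position of a current particle $i\in\mathcal V_t$ with ancestral line $v_0,\dots,v_t=i$ is

$$x_i=\Psi(\xi_{v_0},\dots,\xi_{v_t})\in\mathbb R^d,$$

where $\Psi$ is deterministic. This covers dynamics $x^{(s)}=f_s(x^{(s-1)})+B_s\xi^{(s)}$, where $f_s$ may depend on the observations, which are regarded as fixed. As in [1], the particle law is centered. That is, positions are measured from the mean of the dynamics without selection, so that $\Psi$ has Gaussian mean zero. Let $G:=(\langle x_i,x_j\rangle)_{ij}$.

### B. Weights, counts and costs

Let $w$ be any probability vector on $\mathcal V_t$, and let $\lambda_i:=Nw_i$. A scheme is a law for counts $\mathbf n\in\mathbb Z_{\ge0}^N$, which may depend on $w$ and on the entire history, such that

- **(A1)** $\sum_in_i=N$;
- **(A2)** $\mathbb E_{\mathbf n}n_i=\lambda_i$.

Here $\mathbb E_{\mathbf n}$ and $\operatorname{Var}_{\mathbf n}$ refer to this law, with the history fixed. With $S_w:=\sum_iw_ix_ix_i^\top$, $S_r:=N^{-1}\sum_in_ix_ix_i^\top$ and $e:=\mathbf n-\lambda$, the cost of [1, Proposition 4] is

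$$
\mathcal C(\mathbf n):=\mathbb E_{\mathbf n}\big[\operatorname{tr}S_r^2-\operatorname{tr}S_w^2\big]=\mathbb E_{\mathbf n}\|S_r-S_w\|_F^2=N^{-2}\,\mathbb E_{\mathbf n}\big[e^\top(G\circ G)e\big]. \tag{2}
$$

Systematic resampling draws one uniform $U_0\in[0,1)$ and sets

$$n_i=\lfloor U_0+\lambda_1+\dots+\lambda_i\rfloor-\lfloor U_0+\lambda_1+\dots+\lambda_{i-1}\rfloor.$$

Its cost is $\mathcal C_{\rm sys}(w)$, and the minimum over all schemes is $\mathcal C_\star(w)$. The *regret*

$$
\mathcal R:=\sup_w\Big(1-\frac{\mathcal C_\star(w)}{\mathcal C_{\rm sys}(w)}\Big)\in[0,1],\qquad \tfrac00:=1, \tag{3}
$$

is the largest fraction of the systematic cost that can be saved. The supremum is taken after the particles are drawn, so it includes endogenous weights.

### C. Families and innovations

The *family* $F_v\subseteq\mathcal V_t$ is the possibly empty set of current descendants of $v$, with $F_i=\{i\}$. We write $\lambda_v$, $n_v$ and $e_v$ for sums over $F_v$.

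Let $\tilde x_v$ be $\Psi$ evaluated on the noise of $v$ and its ancestors, completed with fresh Gaussian noise. Averaging over the fresh noise gives its mean $m_v$, its covariance $\Sigma_v$, and its second moment $Q_v=m_vm_v^\top+\Sigma_v$. Thus $m_o=0$ and $Q_i=x_ix_i^\top$. Define

$$
\zeta_v:=m_v-m_{v^-},\qquad \Delta_v:=Q_v-Q_{v^-},\qquad \gamma_v:=\|\Delta_v\|_F^2 .
$$

Given $\mathcal F_{s-1}$, the innovations $\zeta_v$ and $\Delta_v$ of $v\in\mathcal V_s$ are centered functions of $\xi_v$ alone.

### D. Assumptions

Fix $L\ge1$ and $\alpha>0$.

- **(A3)** $\|\Psi(z)-\Psi(z')\|\le\sum_s\ell_s\|z_s-z_s'\|$, where $1\le\sum_s\ell_s\le L$.
- **(A4)** For a set $\mathcal S$ of generations containing $t$, and for every value of the ancestral noise, $\mathbb E[\|\zeta_v\|^2\mid\mathcal F_{s-1}]\ge\alpha d$ whenever $s\in\mathcal S$ and $v\in\mathcal V_s$.
- **(A5)** There are deterministic $M_r,\chi_r\ge1$ such that, for all $r\le s\le t$, the numbers $k_u$ of descendants in $\mathcal V_s$ of the nodes $u\in\mathcal V_r$ satisfy $\max_uk_u\le M_r$ and $\sum_uk_u^2\le N\chi_r$.

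The error is governed by

$$
\theta:=\sum_{r=0}^t\ell_r\Big(\frac{M_r}{d}+\frac{N\log(\mathrm e\chi_r)}{d^2}\Big)^{1/2}+\frac{(\log N)^{3/2}}{\sqrt d},\qquad
\kappa:=1+\sum_{r\notin\mathcal S}\ell_r\sqrt{M_r}. \tag{4}
$$

With $\mathcal S=\{t\}$ and additive noise, (A4) reads $\|B_t\|_F^2\ge\alpha d$. For a general $s$, Gaussian integration by parts and Cauchy–Schwarz show that $\operatorname{tr}\partial_s\Psi\ge\sqrt\alpha\,d$ suffices. This holds in every generation, with $\alpha=1/9$, if $B_s=I$ and $f_s=\mathrm{id}+g_s$ with $\sum_s\operatorname{Lip}(g_s)\le1/2$. Since the Poincaré inequality gives $\mathbb E\|\zeta_v\|^2\le\ell_s^2d$, we always have $|\mathcal S|\le L/\sqrt\alpha$.

Assumption (A5) need only hold with high probability. If it fails with probability $\eta$, replace the first offending selection and all later ones by the identity. The modified run satisfies (A5), and $\mathbb E\mathcal R$ changes by at most $\eta$.

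We call the filter **regular** if (A3)–(A5) hold with $\mathcal S=\{0,\dots,t\}$ and $\chi_r=\chi$ for a fixed constant $\chi$. The horizon is then bounded, and the effective number of ancestors $N^2/\sum_uk_u^2$ is proportional to $N$. In this case one may take a common bound $M_r=M\le\sqrt{\chi N}$.

## III. Finite-Sample Identities

This section does not use (A3)–(A5), apart from the existence of the moments $Q_v$.

**Lemma 1 (Genealogical decomposition).** *If $\sum_ie_i=0$, then $\sum_ie_ix_ix_i^\top=\sum_{v\in\mathcal V}e_v\Delta_v$.*

**Lemma 2 (Simultaneous minimality; cf. [3], [11]).** *Every scheme satisfies*

$$\operatorname{Var}_{\mathbf n}(n_v)\ge\psi(\lambda_v),\qquad \mathbb E_{\mathbf n}|n_v-\lambda_v|\ge2\psi(\lambda_v)\qquad(v\in\mathcal V).$$

*Systematic resampling attains all of these bounds.*

A competing scheme can thus gain only through the inner products $\langle\Delta_u,\Delta_v\rangle$ with $u\ne v$. They have mean zero, but the competitor chooses its counts after seeing them. A bound that is uniform in $e$ is therefore required.

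## IV. Optimality of Systematic Resampling

**Theorem 3 (The cost is a tree quadratic form).** *Under (A3)–(A5) there is a random variable $\varepsilon\in[0,\infty]$, determined by the history, with $\mathbb E\min(\varepsilon,1)\le C\kappa^2\theta$ and the following property. Whenever $\varepsilon<\infty$, every $e\in\mathbb R^N$ with zero sum satisfies*

$$
\Big|e^\top(G\circ G)e-\sum_{v\in\mathcal V}\gamma_ve_v^2\Big|\le\varepsilon\sum_{v\in\mathcal V}\gamma_ve_v^2. \tag{5}
$$

**Theorem 4 (Minimal cost).** *Under the same assumptions, let $\mathcal C_{\rm tree}(w):=N^{-2}\sum_v\gamma_v\psi(\lambda_v)$. Whenever $\varepsilon<\infty$, all weight vectors satisfy*

$$
(1-\varepsilon)\,\mathcal C_{\rm tree}(w)\le\mathcal C_\star(w)\le\mathcal C_{\rm sys}(w)\le(1+\varepsilon)\,\mathcal C_{\rm tree}(w). \tag{6}
$$

*In particular, $\mathbb E\mathcal R\le C\kappa^2\theta$.*

The error in (6) is relative. The statement therefore remains informative for weights arbitrarily close to uniform, where [1] shows that residual resampling can be as costly as multinomial resampling.

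**Corollary 5 (Uniformity in time).** *Let $x^{(0)}=B_0\xi^{(0)}$ and $x^{(s)}=f_s(x^{(s-1)})+B_s\xi^{(s)}$, with $\operatorname{Lip}(f_s)\le a$, $\|B_s\|\le1$ and $\|B_s\|_F^2\ge\alpha d$. Suppose that each earlier step used systematic resampling, with weights satisfying $Nw_i\le\bar\lambda$. If $a^2\bar\lambda<1$, then*

$$\sup_{t\ge0}\mathbb E\mathcal R\le C\Big(\frac{\sqrt N}{d}+\frac{(\log N)^{3/2}}{\sqrt d}\Big).$$

**Corollary 6 (Closed form for linear dynamics).** *Consider a regular filter with $\Psi(z)=\sum_sA_sz_s$ and $N=o(d^2)$. Put $\nu_s:=d^{-1}\sum_{r\le s}\|A_r\|_F^2$ and $\nu_{-1}:=0$. Uniformly over weights and schemes,*

$$
\mathcal C(\mathbf n)=(1+o_{\mathbb P}(1))\,\frac{d^2}{N^2}\sum_{s=0}^t(\nu_s^2-\nu_{s-1}^2)\sum_{v\in\mathcal V_s}\operatorname{Var}_{\mathbf n}(n_v). \tag{7}
$$

*The minimal cost is obtained by replacing each variance with $\psi(\lambda_v)$.*

The Gaussian model of [1] is the case $t=0$. If $d/N\to c_\infty\in(0,\infty)$, $\nu_0\to a_1>0$, and the empirical law of the $\lambda_i$ converges to $\rho$, then

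$$
\mathcal C_\star/d\ \xrightarrow{\ \mathbb P\ }\ c_\infty a_1^2\int\psi\,d\rho. \tag{8}
$$

Because $\psi$ is continuous, this limit depends on $\rho$ alone. For the two-point experiment of [1], the multinomial and residual increments are $0.8$ and $0.4$, and the least possible increment is $0.2$.

## V. The Quadratic Threshold

**Theorem 7 (Sharp threshold).** *Every sequence of regular filters has the following properties.*

1. *$\mathcal R\to0$ in probability if and only if $N/d^2\to0$.*
2. *If $N/d^2\to\infty$, then $\mathcal R\to1$ in probability.*
3. *If $d^{5/4}\le N\le\beta d^2$ and $M\le\beta N/d$ for a fixed $\beta$, then for large $d$,*
$$c\,\frac{\sqrt N}{d}\le\mathbb E\mathcal R\le C\,\frac{\sqrt N}{d}.$$

The lower bounds hold for every admissible dynamics and selection rule, and they use only the values $\lambda_i\in\{\frac12,1,\frac32\}$. They account for the term $N/d^2$ in (4). The term $M_r/d$ also reflects an actual obstruction.

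**Proposition 8 (Families larger than the dimension).** *Let $t=1$ and $\Psi(z)=az_0+\sqrt{1-a^2}\,z_1$, with $0<a<1$. Suppose that all current particles have the same fixed parent, $N$ is even, $N/d\to\infty$ and $N/d^2\to0$. Then*

$$\mathcal R\ge\frac{2a^2}{1+a^2}-o_{\mathbb P}(1).$$

## VI. Sorting and Transport

Given a deterministic measurable key $h:\mathbb R^d\to\mathbb R$, the *sorted* scheme arranges the particles by $h(x_i)$, breaks ties uniformly at random, and then resamples systematically. A Hilbert index gives Hilbert sorting, and a constant key gives a random shuffle.

**Proposition 9 (The price of sorting).** *Take the dynamics of Proposition 8, with $N\to\infty$ even and $N=o(d^2)$. Let particles $2j-1$ and $2j$ be the children of node $j$, with $\lambda_{2j-1}=\frac12$ and $\lambda_{2j}=\frac32$. For every sequence of keys,*

$$\frac{\mathcal C_{\rm sorted}}{\mathcal C_{\rm sys}}\ \xrightarrow{\ \mathbb P\ }\ \frac1{1-a^4}.$$

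The factor diverges as the dynamics slows, that is, as $a\uparrow1$.

Finally, define the transport cost

$$\mathcal W(\mathbf n):=\mathbb E_{\mathbf n}W_2^2\Big(\sum_iw_i\delta_{x_i},\ \frac1N\sum_in_i\delta_{x_i}\Big),$$

where $W_2$ is the Euclidean Wasserstein distance. Let $\mathcal R_W$ be the regret (3) with $\mathcal W$ in place of $\mathcal C$.

**Theorem 10 (Transport optimality).** *Under (A3)–(A4), with no restriction on the horizon or the family sizes,*

$$\mathbb E\mathcal R_W\le C\sqrt{\frac{\log N}{d}}.$$

## VII. Discussion and Limitations

By Theorem 3, the only useful information about the cost in the positions, below the threshold, is the kinship of the particles. The storage order already records it. The results have four limitations.

First, optimality concerns one step, given the past. No claim is made about the accuracy of the filter or about planning several steps jointly.

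Second, the spectral cost adds the variances of $d^2$ test functions. It is compatible with poor behavior for a single test function [5], [6]. Optimality for other spectral statistics, such as the edges, is not claimed.

Third, the moments are taken about the mean of the unselected dynamics, and the moves must be Lipschitz functions of Gaussian noise. Accept–reject moves are not covered.

Fourth, the spectral results require control of the family sizes, which excludes the weight collapse described in [17]. Theorem 10 does not have this restriction. The condition $a^2\bar\lambda<1$ in Corollary 5 is not claimed to be sharp, and the limiting regret at $N\asymp d^2$ is left open.

## VIII. Conclusion

In a regular high-dimensional filter with $N=o(d^2)$, the least spectral cost of unbiased resampling is a weighted sum of the rounding variances of its families. Systematic resampling in parental order attains it for all weights at once. Schemes that use the positions gain a nonvanishing fraction exactly when $N$ reaches the order of $d^2$.

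---

# Supplementary Material

Throughout, $Y\prec y$ means that $\|Y\|_{L^q}\le C_qy$ for every $q\ge1$, uniformly in all indices. This relation is preserved by products, by Hölder's inequality, and by weighted sums, by Minkowski's inequality.

## S.0. Tool Inventory

**Tool S.1 (Gaussian inequalities [18]).** For a standard Gaussian vector $\xi$, one has $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$. If $f$ is $\ell$-Lipschitz, each tail of $f-\mathbb Ef$ beyond $y$ has probability at most $\exp(-y^2/2\ell^2)$. A standard Gaussian $d\times k$ matrix has expected norm at most $\sqrt d+\sqrt k$.

**Tool S.2 (Maurey–Pisier [19, Theorem 2.2]).** Let $f$ be a locally Lipschitz, integrable map into a finite-dimensional normed space. For independent standard Gaussian vectors $\xi,g$ and $q\ge1$,

$$\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^q\le(\pi/2)^q\,\mathbb E\|Df(\xi)g\|^q.$$

**Tool S.3 ([16, Corollary 2.2 and Lemma 2.5]).** Let $Y$ have at most $N$ rows and at most $N$ columns. Suppose that its columns are independent centered Gaussian vectors with covariances $\Omega_j$. Then

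$$\|Y\|\prec\Big\|\sum_j\Omega_j\Big\|^{1/2}+\max_j(\operatorname{tr}\Omega_j)^{1/2}+(\log N)^{3/2}\max_j\|\Omega_j\|^{1/2}.$$

This is the cited bound combined with Young's inequality. Indeed, $\mathbb EYY^\top=\sum_j\Omega_j$, $\mathbb EY^\top Y=\operatorname{diag}(\operatorname{tr}\Omega_j)$, and the covariance of the entries is block diagonal with blocks $\Omega_j$.

**Tool S.4 (Hypercontractivity [20]).** The operator $T_a\phi(z):=\mathbb E\phi(az+\sqrt{1-a^2}\,\xi)$ satisfies $\|T_a\phi\|_{L^2}\le\|\phi\|_{L^{1+a^2}}$ under Gaussian measure. The Hermite expansion also gives $\operatorname{Var}T_a\phi\le a^2\operatorname{Var}\phi$.

**Tool S.5 (Vector balancing; cf. [10]).** Vectors $y_j$ in a Euclidean space of dimension $D$ admit signs $\epsilon_j$ with $\|\sum_j\epsilon_jy_j\|^2\le D\max_j\|y_j\|^2$. To see this, take a vertex of $\{\epsilon:|\epsilon_j|\le1,\ \sum_j\epsilon_jy_j=0\}$. At most $D$ of its coordinates differ from $\pm1$. Round these independently and without bias.

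## S.1. Proof of Lemmas 1 and 2

Telescoping along an ancestral line gives $x_ix_i^\top=Q_o+\sum_{v:\,i\in F_v}\Delta_v$. Multiplying by $e_i$ and summing proves Lemma 1.

A convex function lies, at all integers, above its chord through $\lfloor\lambda\rfloor$ and $\lfloor\lambda\rfloor+1$. Among integer variables with mean $\lambda$, its expectation is therefore minimized by the law on these two points. That law has variance $\psi(\lambda)$ and mean absolute deviation $2\psi(\lambda)$.

Each $F_v$ is a fiber of a nondecreasing map, hence an interval. The systematic counts telescope over it to $\lfloor y+\lambda_v\rfloor-\lfloor y\rfloor$, with $y$ uniform modulo one. This has the minimizing law. $\square$

## S.2. A Priori Estimates

Tool S.1 gives $0\preceq\Sigma_v\preceq L^2I$. Put $\Lambda_s:=\|\sum_{v\in\mathcal V_s}Q_v\|$. Steps 1 and 2 hold for every $N$.

**Step 1 (selection cannot inflate the top eigenvalue).** We show that

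$$
\Big\|\sum_{u\in\mathcal V_r}\zeta_u\zeta_u^\top\Big\|\prec\ell_r^2(d+N),\qquad
\Lambda_s\prec\Big(\sum_r\ell_r\sqrt{dM_r+N\log(\mathrm e\chi_r)}\Big)^2\le d^2\theta^2. \tag{S1}
$$

The squared sum is at least $d+N$, so that $d+N\le d^2\theta^2$.

Condition on $\mathcal F_{r-1}$ and fix $I\subseteq\mathcal V_r$ with $|I|=k\ge1$. Tool S.2 compares $[\zeta_u]_{u\in I}$ with a matrix whose columns are conditionally independent Gaussians with covariances at most $\ell_r^2I_d$. Adding independent Gaussian columns to complete these covariances can only increase the expected norm. Hence the conditional mean of $\|[\zeta_u]_{u\in I}\|$ is at most $2\ell_r(\sqrt d+\sqrt k)$.

This norm is $\ell_r$-Lipschitz in the noise. Apply Tool S.1 with deviation $\ell_r\big(2\sqrt{k\log(\mathrm eN/k)}+y\big)$, and sum over the at most $(\mathrm eN/k)^k$ sets of each size. The total probability is at most $\mathrm e^{-y^2/2}$. Thus there is a variable $J_r\prec1$ such that, for all nonempty $I$,

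$$\Big\|\sum_{u\in I}\zeta_u\zeta_u^\top\Big\|\le J_r\ell_r^2\Big(d+|I|\log\frac{\mathrm eN}{|I|}\Big).$$

Taking $I=\mathcal V_r$ gives the first claim.

Let $k_u$ be the descendant numbers in (A5), and put $I_j:=\{u:k_u\ge j\}$. At most $M_r$ of these sets are nonempty. The numbers $|I_j|/N$ form a probability law on $j\ge1$, with mean $\sum_uk_u(k_u+1)/(2N)\le\chi_r$. By comparison with the geometric law, its entropy is at most $\log(\mathrm e\chi_r)$. Summing the last display over $j$ gives

$$\Big\|\sum_{u\in\mathcal V_r}k_u\zeta_u\zeta_u^\top\Big\|\le J_r\ell_r^2\big(dM_r+2N\log(\mathrm e\chi_r)\big).$$

This holds however the $k_u$ depend on the noise.

The matrix $[m_v]_{v\in\mathcal V_s}$ is a sum over $r\le s$ of matrices in which the column $\zeta_u$ appears $k_u$ times. The triangle inequality and $\Lambda_s\le L^2N+\|[m_v]_v\|^2$ complete the proof of (S1).

**Step 2 (lower bounds).** Let $s\in\mathcal S$ and $v\in\mathcal V_s$. Condition on $\mathcal F_{s-1}$ and on the other noise of generation $s$. For any vector $y$ that is then fixed, $\|\zeta_v+y\|$ is $L$-Lipschitz in $\xi_v$ and has second moment at least $\alpha d$. Its mean is at least $\sqrt{\alpha d-L^2}$. For large $d$, Tool S.1 gives the conditional bound

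$$
\mathbb P\big(\|\zeta_v+y\|^2<\alpha d/2\big)\le\mathrm e^{-cd}. \tag{S2}
$$

For any vectors $x,y$, writing $xx^\top-yy^\top$ as the symmetric part of $(x-y)(x+y)^\top$ shows that

$$
\|xx^\top-yy^\top\|_F^2\ge\tfrac12\|x-y\|^2\|x+y\|^2. \tag{S3}
$$

Use (S2) with $y=0$ and with $y=2m_{v^-}$, and note that $\|\Sigma_v-\Sigma_{v^-}\|_F\le L^2\sqrt d$. For large $d$ we obtain

$$
\mathbb P\big(\gamma_v<\alpha^2d^2/9\mid\mathcal F_{s-1}\big)\le2\mathrm e^{-cd}. \tag{S4}
$$

**Step 3 (upper bounds).** Assume now that $\log N\le d$. Put

$$R_r:=\max_{u\in\mathcal V_r}(\|\xi_u\|^2+d)^{1/2}\prec\sqrt d,\qquad K:=L^2d+\Big(\sum_r\ell_rR_r\Big)^2\prec d.$$

For $u\in\mathcal V_r$, couple $\tilde x_u$ and $\tilde x_{u^-}$ by using the same noise after time $r$. Their root mean square distance is at most $\ell_rR_r$. Hence $\|\zeta_u\|\le\ell_rR_r$, and so $\operatorname{tr}Q_v\le K$ for every $v$. Comparing standard deviations in each direction, and applying Cauchy–Schwarz to the second moments, we also get

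$$
\|\Sigma_u-\Sigma_{u^-}\|\le2L\ell_rR_r,\qquad \gamma_u\le4\ell_r^2R_r^2K. \tag{S5}
$$

Next, $\|\sum_{u\in\mathcal V_r}\Delta_u^2\|=\|[\Delta_u]_u\|^2$, and

$$\Delta_u=m_u\zeta_u^\top+\zeta_um_{u^-}^\top+(\Sigma_u-\Sigma_{u^-}).$$

The three corresponding block rows have squared norms at most $\ell_r^2R_r^2\Lambda_r$, $K\|\sum_u\zeta_u\zeta_u^\top\|$ and $4L^2N\ell_r^2R_r^2$. By (S1),

$$
\Big\|\sum_{u\in\mathcal V_r}\Delta_u^2\Big\|\prec\ell_r^2d^3\theta^2. \tag{S6}
$$

Finally, let $u\in\mathcal V_r$ and $v\in\mathcal V_s$ be distinct, with $r\le s$. Given $\mathcal F_{s-1}$ and the other noise of generation $s$, the variable $\langle\zeta_u,\zeta_v\rangle$ is centered and $\ell_s\|\zeta_u\|$-Lipschitz in $\xi_v$. Tool S.1 and a union bound give

$$
\mu_{rs}:=\max_{u\in\mathcal V_r,\ v\in\mathcal V_s,\ u\ne v}|\langle\zeta_u,\zeta_v\rangle|\prec\ell_r\ell_s\sqrt{d\log N}. \tag{S7}
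$$

Neither (S2) nor (S7) uses (A5).

**Step 4 (derivatives).** For $v\in\mathcal V_s$, let $D_v$ be the derivative of the locally Lipschitz map $\xi_v\mapsto\Delta_v$. It exists almost everywhere. For a symmetric matrix $U$, the vector $D_v^*U$ is the average of $2(\partial_s\Psi)^\top U\tilde x_v$ over the fresh noise. By Jensen's inequality,

$$
\|D_v^*U\|^2\le4\ell_s^2\operatorname{tr}(Q_vU^2). \tag{S8}
$$

## S.3. Near-Orthogonality of the Innovations

Let $\Gamma_{uv}:=\langle\Delta_u,\Delta_v\rangle\mathbf 1_{\{u\ne v\}}$, and let $\Gamma^{rs}$ be the block indexed by $\mathcal V_r\times\mathcal V_s$.

**Statement.** Under (A3) and (A5), if $\log N\le d$, then

$$
\|\Gamma^{rs}\|\prec\ell_r\ell_s\,d^2\theta(1+\theta),\qquad |\Gamma_{uv}|\prec d^{3/2}. \tag{S9}
$$

**Step 1 (comparison with a Gaussian matrix).** Fix $r\le s$ and disjoint deterministic sets $A\subseteq\mathcal V_r$ and $B\subseteq\mathcal V_s$. Define $T_AU:=(\langle\Delta_u,U\rangle)_{u\in A}$ on symmetric matrices, and let $\tau_r:=\|T_{\mathcal V_r}\|$.

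Condition on $\mathcal F_{s-1}$ and on the noise of $\mathcal V_s\setminus B$. Then $T_A$ is fixed, and the submatrix $\Gamma_{AB}=[T_A\Delta_v]_{v\in B}$ is a centered function of $(\xi_v)_{v\in B}$. By Tool S.2, the $L^q$ norm of $\|\Gamma_{AB}\|$ is at most $\pi/2$ times that of $\|Y\|$, where

$$Y:=[T_AD_vg_v]_{v\in B}$$

and the $g_v$ are fresh standard Gaussian vectors. All nodes are retained here, including those whose lines later die out. No conditioning on later selection is involved.

**Step 2 (the three parameters).** Given the history, the columns of $Y$ are independent Gaussians with covariances $\Omega_v=T_AD_vD_v^*T_A^*$. For a unit vector $\eta$, the matrix $U=T_A^*\eta$ has $\|U\|_F\le\tau_r$. Hence (S8) gives

$$\Big\|\sum_{v\in B}\Omega_v\Big\|\le4\ell_s^2\tau_r^2\Lambda_s,\qquad \|\Omega_v\|\le4\ell_s^2\tau_r^2K.$$

Applying (S8) with $U=\Delta_u$ and summing over $u\in A$ gives

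$$\operatorname{tr}\Omega_v\le4\ell_s^2K\,\Big\|\sum_{u\in\mathcal V_r}\Delta_u^2\Big\|.$$

By (S1) and (4), $\sqrt{\Lambda_s}+\sqrt K(\log N)^{3/2}\prec d\theta$. Tool S.3, Hölder's inequality and (S6) now yield

$$
\big\|\,\|\Gamma_{AB}\|\,\big\|_{L^q}\le C_q\,\ell_s\,d\theta\,\big(\|\tau_r\|_{L^{2q}}+\ell_rd\big). \tag{S10}
$$

**Step 3 (closing the estimate).** For $r<s$, take $A$ and $B$ to be the whole generations. For $r=s$, let $B$ be a uniformly random subset of $\mathcal V_r$ and let $A$ be its complement. Then $\Gamma^{rr}$ is four times the average of $\Gamma_{AB}$, padded with zeros. Thus (S10) holds for every $\Gamma^{rs}$, with a larger constant.

The Gram matrix of generation $r$ gives $\tau_r^2\le\max_{u\in\mathcal V_r}\gamma_u+\|\Gamma^{rr}\|$. The number $y:=\|\tau_r\|_{L^{2q}}$ is finite, since $\tau_r^2\le\sum_u\gamma_u$. By (S5) and (S10),

$$y^2\le C_q\ell_r^2d^2+C_q\ell_rd\theta\,(y+\ell_rd).$$

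Therefore $y\le C_q\ell_rd(1+\theta)$. Substituting in (S10) proves the first bound in (S9).

For the second bound, take $A=\{u\}$ and $B=\{v\}$. Then $Y$ is a scalar with conditional variance at most $4\ell_s^2K\gamma_u\prec d^3$. $\square$

## S.4. Proof of Theorems 3 and 4

**Theorem 3.** If $\theta>1$ or $d$ is bounded, the choice $\varepsilon=\infty$ works, because $\theta\ge d^{-1/2}$. We may thus assume that $d$ is large and $\theta\le1$, which implies $\log N\le d^{1/3}$.

Let $\mathcal E$ be the event that $\gamma_v\ge\alpha^2d^2/9$ throughout the generations in $\mathcal S$. By (S4),

$$\mathbb P(\mathcal E^c)\le2N|\mathcal S|\,\mathrm e^{-cd}\le C\theta.$$

Set $b_r:=1$ for $r\in\mathcal S$ and $b_r:=\sqrt{M_r}$ otherwise. Write $e^{(r)}:=(e_v)_{v\in\mathcal V_r}$. Cauchy–Schwarz within each family gives $\|e^{(r)}\|\le\sqrt{M_r}\,\|e^{(t)}\|$. Since $t\in\mathcal S$, on $\mathcal E$ every $r$ satisfies

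$$\|e^{(r)}\|\le\frac{3b_r}{\alpha d}\Big(\sum_v\gamma_ve_v^2\Big)^{1/2}.$$

By Lemma 1, the left side of (5) equals $|\sum_{r,s}e^{(r)\top}\Gamma^{rs}e^{(s)}|$. Hence (5) holds on $\mathcal E$ with

$$\varepsilon:=\frac9{\alpha^2d^2}\sum_{r,s}b_rb_s\|\Gamma^{rs}\|.$$

Put $\varepsilon:=\infty$ off $\mathcal E$. By (S9), $\mathbb E\min(\varepsilon,1)\le C\theta(\sum_rb_r\ell_r)^2+C\theta\le C\kappa^2\theta$. $\square$

**Theorem 4.** Apply (5) to $e=\mathbf n-\lambda$, take $\mathbb E_{\mathbf n}$, and use (2) and Lemma 2. This gives (6), and hence $\mathcal R\le2\min(\varepsilon,1)$. $\square$

## S.5. Proof of Corollaries 5 and 6

**Corollary 5.** Take $\ell_s=a^{t-s}$ and $\mathcal S=\{t\}$. The descendants of a node form an interval in each generation. If there are $k$ of them, systematic resampling gives them at most $\bar\lambda k+1$ children. So (A5) holds with $M_{t-j}=\chi_{t-j}=(j+1)\bar\lambda^j$. The series $\sum_ja^j\sqrt{(j+1)\bar\lambda^j}$ converges. Thus $\kappa\le C$, and $\theta$ is bounded by the stated expression uniformly in $t$. Theorem 4 applies. $\square$

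**Corollary 6.** In a regular filter, $\kappa=1$ and $M\le\sqrt{\chi N}$. Thus $N=o(d^2)$ implies $\theta\to0$.

Here $\zeta_v=A_s\xi_v$ for $v\in\mathcal V_s$. Tool S.1 gives $\|\zeta_v\|^2=\|A_s\|_F^2+o_{\mathbb P}(d)$, uniformly in $v$. Together with (S7), this yields

$$\|m_v\|^2=d\nu_s+o_{\mathbb P}(d),\qquad\langle m_v,m_{v^-}\rangle=d\nu_{s-1}+o_{\mathbb P}(d).$$

Expand $\|m_vm_v^\top-m_{v^-}m_{v^-}^\top\|_F^2$ and use $\|\Sigma_v-\Sigma_{v^-}\|_F\le L^2\sqrt d$. We find $\gamma_v=d^2(\nu_s^2-\nu_{s-1}^2)+o_{\mathbb P}(d^2)$, uniformly in $v$. Since $\nu_s^2-\nu_{s-1}^2\ge\alpha^2$, the error is relative. Theorem 3 gives (7), and Lemma 2 identifies the minimum. $\square$

## S.6. Proof of Theorem 7

**Pair weights.** For $j\le N/2$, put $\Phi_j:=x_{2j-1}x_{2j-1}^\top-x_{2j}x_{2j}^\top$. Given a set $A$ of pairs, let $(\lambda_{2j-1},\lambda_{2j})=(\frac12,\frac32)$ for $j\in A$, and let all other $\lambda_i$ equal one.

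Systematic resampling produces $e_{2j-1}=-e_{2j}=\sigma/2$ for all $j\in A$, with one common fair sign $\sigma$. For any signs $\epsilon_j$ depending on the history, the rule $e_{2j-1}=-e_{2j}=\sigma\epsilon_j/2$ also satisfies (A1)–(A2). Thus

$$
4N^2\mathcal C_{\rm sys}=\Big\|\sum_{j\in A}\Phi_j\Big\|_F^2,\qquad
4N^2\mathcal C_\star\le\min_\epsilon\Big\|\sum_{j\in A}\epsilon_j\Phi_j\Big\|_F^2. \tag{S11}
$$

**Part 2.** Let $k:=(N/d^2)^{1/4}\to\infty$. Call a pair good if both of its particles have squared norm at most $kd$, and $\|x_{2j-1}\pm x_{2j}\|^2\ge\alpha d/2$ for both signs. By (S1),

$$\mathbb E\sum_i\|x_i\|^2\le d\,\mathbb E\Lambda_t\le Cd(dM+N)\le CdN.$$

With (S2), this shows that the expected number of bad pairs is $o(N)$. So at least $N/4$ pairs are good, with probability tending to one.

By (S3), good pairs satisfy $\alpha^2d^2/8\le\|\Phi_j\|_F^2\le4k^2d^2$. For a uniformly random subset $A$ of them, the mean of $\|\sum_A\Phi_j\|_F^2$ is at least $\frac14\sum_{\rm good}\|\Phi_j\|_F^2\ge cNd^2$. Fix a subset attaining this bound. Tool S.5 bounds the minimum in (S11) by $4k^2d^4$. Hence $1-\mathcal R\le Ck^2d^2/N\to0$.

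**Part 3.** The hypotheses give $\theta\le C\sqrt N/d\le C$, so the upper bound follows from Theorem 4. The lower bound takes four steps.

*Step 1 (pairs with disjoint paths).* Let $P_j$ be the set of nodes whose family contains exactly one of $2j-1$ and $2j$. Then $|P_j|\le2(t+1)$ and $\Phi_j=\sum_{v\in P_j}\pm\Delta_v$. An interval splits at most two pairs, so $P_j$ meets at most $2(t+1)$ other paths. Greedy selection gives an $\mathcal F_{t-1}$-measurable set $J$ of $\lceil\lfloor N/2\rfloor/(2t+3)\rceil\ge cN$ pairs with disjoint paths.

Let $H_{jk}:=\langle\Phi_j,\Phi_k\rangle\mathbf 1_{\{j\ne k\}}$ for $j,k\in J$. This is the off-diagonal part of $\Pi^\top\Gamma\Pi$, where the signed incidence matrix $\Pi$ of the paths has $\|\Pi\|^2\le2(t+1)$. By (S9),

$$
\|H\|\prec d\sqrt N,\qquad H_{\max}:=\max_{j,k}|H_{jk}|\prec d^{3/2}N^{1/20}. \tag{S12}
$$

The second bound uses moments of order at least $40$ of the $O(N^2)$ entries of $\Gamma$.

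*Step 2 (the matrix $H$ is not small).* Given $\mathcal F_{t-1}$, the $\Phi_j$ are independent. Their covariance operators $\mathsf C_j$ act on a space of dimension at most $d^2$. By (S4),

$$\operatorname{tr}\mathsf C_j=\mathbb E[\gamma_{2j-1}+\gamma_{2j}\mid\mathcal F_{t-1}]\ge cd^2.$$

Since $\|\Phi_j\|_F\le2K$, also $\operatorname{tr}\mathsf C_j\le4\,\mathbb E[K^2\mid\mathcal F_{t-1}]$. The Poincaré inequality and (S8) give $\|\mathsf C_j\|\le8L^2\,\mathbb E[K\mid\mathcal F_{t-1}]$.

A second-moment operator dominates the covariance operator. Hence $\mathbb E[H_{jk}^2\mid\mathcal F_{t-1}]\ge\operatorname{tr}(\mathsf C_j\mathsf C_k)$ for $j\ne k$. Cauchy–Schwarz for the eigenvalues of $\sum_j\mathsf C_j$ then gives

$$
\mathbb E\|H\|_F^2\ge\mathbb E\Big[d^{-2}\Big(\sum_{j\in J}\operatorname{tr}\mathsf C_j\Big)^2-\sum_{j\in J}\|\mathsf C_j\|\operatorname{tr}\mathsf C_j\Big]\ge cN^2d^2-CNd^3. \tag{S13}
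$$

The last term is negligible because $N\ge d^{5/4}$.

*Step 3 (a positive cut).* Let $Z$ be the maximum of $\sum_{j\in A,k\in B}H_{jk}$ over disjoint $A,B\subseteq J$. Then $0\le Z\le N\|H\|\prec dN^{3/2}$.

For a lower bound, fix $p\in(0,\frac12]$ and include each $j\in J$ in $A$ independently with probability $p$. Put

$$Y_k:=\sum_{j\in A}H_{jk},\qquad\bar Y_k:=Y_k-p\sum_jH_{jk},\qquad B:=\{k\in J\setminus A:Y_k>0\}.$$

Given the history, $\bar Y_k$ is centered. Also, $Y_k$ is independent of the event $k\in A$, because $H_{kk}=0$. Since $\sum_k|\sum_jH_{jk}|\le N\|H\|$, it follows that

$$\mathbb EZ\ge\tfrac12\,\mathbb E\sum_k(Y_k)_+\ge\tfrac14\,\mathbb E\sum_k|\bar Y_k|-\tfrac12pN\,\mathbb E\|H\|.$$

By (S13), $\mathbb E\sum_k\bar Y_k^2=p(1-p)\,\mathbb E\|H\|_F^2\ge cpN^2d^2$. By (S12) and $d\le N^{4/5}$,

$$\mathbb E\sum_k\bar Y_k^4\le N\,\mathbb E\big[3p^2\|H\|^4+pH_{\max}^2\|H\|^2\big]\le Cp^2N^3d^4,$$

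as soon as $N^{-1/10}\le p$. Hölder's inequality, in the form $\int|f|\ge(\int f^2)^{3/2}(\int f^4)^{-1/2}$, now yields

$$\mathbb EZ\ge(c\sqrt p-Cp)\,dN^{3/2}.$$

The constants do not depend on $p$. Fixing $p$ small gives $\mathbb EZ\ge c\,dN^{3/2}$.

*Step 4 (from the cut to the regret).* Take $A$ and $B$ attaining $Z$, and use the pair weights on $A\cup B$. Reversing the signs on $B$ lowers the squared norm in (S11) by $4Z$. Independent random signs show that $4N^2\mathcal C_\star\le\sum_j\|\Phi_j\|_F^2\le2NK^2$. Therefore

$$\mathcal R\ge\frac{4Z}{2NK^2+4Z}.$$

The denominator is $\prec Nd^2$, since $N\le\beta d^2$. By Cauchy–Schwarz,

$$\mathbb E\mathcal R\ge\frac{4(\mathbb EZ)^2}{\mathbb E[Z(2NK^2+4Z)]}\ge c\,\frac{d^2N^3}{dN^{3/2}\cdot Nd^2}=c\,\frac{\sqrt N}{d}.$$

**Part 1.** If $N=o(d^2)$, then $\theta\to0$ and Theorem 4 applies. Otherwise, along a subsequence, $N/d^2$ has a limit in $(0,\infty]$. Part 2 treats an infinite limit. For a finite limit, $M\le\sqrt{\chi N}=O(N/d)$, so Part 3 bounds $\mathbb E\mathcal R$ away from zero. As $0\le\mathcal R\le1$, it cannot converge to zero in probability. $\square$

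## S.7. Proof of Proposition 8

Put $b:=\sqrt{1-a^2}$, and let $\xi$ be the noise of the common parent. Use the pair weights of S.6 on all pairs. Then

$$\sum_ie_ix_ix_i^\top=ab\,(\xi y^\top+y\xi^\top)+b^2\,\Xi,\qquad y:=\sum_ie_i\xi_i,\quad\Xi:=\sum_ie_i\xi_i\xi_i^\top.$$

Apply Theorem 3 with $t=0$ to the vectors $\xi_i$, with the values of $\gamma_i$ found in S.5. It gives $\|\Xi\|_F^2=(1+o_{\mathbb P}(1))Nd^2/4$, uniformly over zero-sum $e\in\{\pm\frac12\}^N$.

For systematic resampling, $e$ is deterministic up to sign, so $(y,\Xi)$ is independent of $\xi$. We have $\|y\|^2=(1+o_{\mathbb P}(1))Nd/4$ and $\langle\xi,y\rangle=O_{\mathbb P}(\|y\|)$. The cross term is $\xi^\top\Xi y=O_{\mathbb P}(\|\Xi\|_F\|y\|)=o_{\mathbb P}(Nd^2)$. Hence $4N\mathcal C_{\rm sys}/d^2\to2a^2b^2+b^4$ in probability.

Tool S.5, applied to the vectors $\xi_{2j-1}-\xi_{2j}\in\mathbb R^d$, gives signs for which $\|y\|^2=O_{\mathbb P}(d^2)=o_{\mathbb P}(Nd)$. For these signs the term containing $y$ is negligible. Thus $4N\mathcal C_\star/d^2\le b^4+o_{\mathbb P}(1)$, and taking the ratio proves the claim. $\square$

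## S.8. Proof of Proposition 9

**Reduction to parities.** The filter is regular with $\chi=2$. In (7), generations $0$ and $1$ have coefficients $a^4$ and $1-a^4$. All the $\lambda_i$ are half-integers. In any order, systematic resampling therefore gives $e_i=\pm\frac12(-1)^{\operatorname{rk}(i)}$, where $\operatorname{rk}$ is the rank and the sign is common to all $i$.

The variances in generation $1$ sum to $N/4$. Family $j$ has squared error $(1+\sigma_j)/2$, where

$$\sigma_j:=(-1)^{\operatorname{rk}(2j-1)+\operatorname{rk}(2j)}.$$

In parental order these errors vanish. We show that after sorting, $\mathbb E\sigma_1\sigma_2\to0$. By exchangeability, $N^{-1}\sum_j\sigma_j\to0$ in $L^2$, and the same holds after averaging over ties. The family variances then sum to $N/4+o_{\mathbb P}(N)$, and (7) gives the stated ratio.

**Siblings are separated.** The randomized probability integral transform replaces $h(x_i)$ and its tie-breaker by a uniform key $\omega_i\in[0,1]$, without changing the order. The pairs of sibling keys are independent and identically distributed.

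For $I\subseteq[0,1]$ of measure $p$, put $\phi(x):=\mathbb P(\omega_1\in I\mid x_1=x)$. Both keys of a pair lie in $I$ with probability $p_2=\|T_a\phi\|_{L^2}^2$. Since $0\le\phi\le1$, Tool S.4 gives

$$
p^2\le p_2\le p^2+a^2p(1-p),\qquad p_2\le p^{2/(1+a^2)}. \tag{S14}
$$

This use of hypercontractivity follows the lower bounds for locality-sensitive hashing in [21].

Let $g$ be the smallest spacing among $\omega_1,\dots,\omega_4$, and let $1/\eta\ge2$ be an integer. Two keys within distance $\eta$ lie together in one of at most $1/\eta$ fixed intervals of length $2\eta$. Treating the four independent pairs and the two sibling pairs separately, we get

$$\mathbb P(g\le\eta)\le8\eta+2\eta^{-1}(2\eta)^{2/(1+a^2)}.$$

This tends to zero with $\eta$, uniformly in $d$ and $h$.

**Parities decorrelate.** Condition on these four keys. Let $I$ be the union of the first and third of the three gaps between them, and let $p$ be its length. Then $\min(p,1-p)\ge g$ and

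$$\sigma_1\sigma_2=\prod_{i\ge5}(-1)^{\mathbf 1\{\omega_i\in I\}}.$$

Each remaining pair contributes an independent factor with mean $1-4(p-p_2)$. By (S14), this mean lies in $[0,\,1-4(1-a^2)p(1-p)]$. Hence

$$0\le\mathbb E\sigma_1\sigma_2\le\mathbb P(g\le\eta)+\big(1-2(1-a^2)\eta\big)^{N/2-2}.$$

Let $N\to\infty$ and then $\eta\to0$. $\square$

## S.9. Proof of Theorem 10

We may assume that $d$ is large and that $\log N/d$ is below a small constant. By (S2), all current particles satisfy $\|\zeta_i\|^2\ge\alpha d/2$, outside an event of probability at most $N\mathrm e^{-cd}\le Cd^{-1/2}$. We work off this event.

Let $P_{ij}$ be the set of nodes whose family contains exactly one of $i$ and $j$. Define the tree metric $d_T(i,j):=\sum_{v\in P_{ij}}\|\zeta_v\|^2$, which is at least $\alpha d$ for $i\ne j$. We have $x_i-x_j=\sum_{v\in P_{ij}}\pm\zeta_v$, with at most two terms per generation. Thus

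$$\big|\|x_i-x_j\|^2-d_T(i,j)\big|\le\varepsilon'\,d_T(i,j),\qquad\varepsilon':=\frac4{\alpha d}\sum_{r,s}\mu_{rs}.$$

By (S7), $\mathbb E\varepsilon'\le C\sqrt{\log N/d}$.

The optimal transport cost between $w$ and $\mathbf n/N$ for the metric $d_T$ is $N^{-1}\sum_v\|\zeta_v\|^2|e_v|$ [22]. Indeed, mass at least $|e_v|/N$ must cross the edge above $v$, and matching surpluses with deficits from the leaves upward attains all these bounds.

For every $w$ and $\mathbf n$, the quantity $W_2^2$ therefore lies within a factor $1\pm\varepsilon'$ of this sum. By Lemma 2, systematic resampling minimizes the expectation of each term. Hence $\mathcal R_W\le2\varepsilon'$, and taking expectations completes the proof. $\square$

## References

[1] D. Song and C.-K. Lam, "Spectral costs of multinomial and residual resampling in high-dimensional particle ensembles: A free-probability analysis," arXiv:2610.16680, 2026.

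[2] D. Song, C.-K. Lam, K. Li, H. Yu, X. Li, and H. Lin, "Certifiable inversion of resampling-induced spectral distortion in high-dimensional particle filters," arXiv:2610.23448, 2026.

[3] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[4] J. Carpenter, P. Clifford, and P. Fearnhead, "Improved particle filter for nonlinear problems," *IEE Proc. Radar Sonar Navig.*, vol. 146, 1999.

[5] R. Douc, O. Cappé, and E. Moulines, "Comparison of resampling schemes for particle filtering," in *Proc. ISPA*, 2005.

[6] M. Gerber, N. Chopin, and N. Whiteley, "Negative association, ordering and convergence of resampling methods," *Ann. Statist.*, vol. 47, 2019.

[7] R. J. Webber, "Unifying sequential Monte Carlo with resampling matrices," arXiv:1903.12583, 2019.

[8] Y. Li, W. Wang, K. Deng, and J. S. Liu, "Stratification and optimal resampling for sequential Monte Carlo," *Biometrika*, vol. 109, 2022.

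[9] M. Li, C. Meng, and J. S. Liu, "Free-support Wasserstein resampling in sequential Monte Carlo," arXiv:2610.17924, 2026.

[10] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, 2004.

[11] D. Crisan and T. Lyons, "Minimal entropy approximations and optimal algorithms," *Monte Carlo Methods Appl.*, vol. 8, 2002.

[12] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[13] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling," *Constr. Approx.*, vol. 34, 2011.

[14] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, vol. 49, 2021.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*. Cambridge Univ. Press, 2012.

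[16] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023; arXiv:2108.06312.

[17] T. Bengtsson, P. Bickel, and B. Li, "Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems," *IMS Collections*, vol. 2, 2008.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001; and R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[20] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[21] R. Motwani, A. Naor, and R. Panigrahy, "Lower bounds on locality sensitive hashing," *SIAM J. Discrete Math.*, vol. 21, 2007.

[22] S. N. Evans and F. A. Matsen, "The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples," *J. R. Stat. Soc. B*, vol. 74, 2012.
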